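\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\paragraph*{\it Proof.}}{\mbox{}\hfill$\Box$\medskip}

\begin{document}

\title{Faster rates for the order flow response function:\\
a recalibration approach in the Brownian Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Delattre, Robert and Rosenbaum, orders arrive over $[0,T]$ with intensity
$\mu h(Y_t)$, where $Y_t$ is the fractional part of a hidden Brownian price and $h'$ is continuous,
bounded and bounded below by a positive constant. They estimate $h$ at rate $\sqrt T$ when $\mu$
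grows faster than $T^{5/2+\varepsilon}$. We show that this rate is not optimal. Assuming only that
$T$ and $\mu$ tend to infinity, we estimate such a function of regularity $\beta\in[1,2]$ with
uniform error $T^{-1/2}\mu^{-1/4}+\mu^{-\beta/4}$, up to powers of $\log\mu$. The case $\beta=1$ is
the original class. When $T$ is at most a power of $\mu$, this bound is minimax up to logarithms.
When $h'$ is Lipschitz and $T\le\mu^{1/2}(\log\mu)^{-13}$, a range which contains the original one,
we obtain the exact minimax rate $T^{1/2}\mu^{1/4}$ and a functional central limit theorem.
\end{abstract}

\section{Introduction}

\subsection{Is $\sqrt T$ the right rate?}

For a large tick asset, the quotes locate the efficient price only up to one tick. Delattre, Robert
and Rosenbaum \cite{DRR} proposed to recover the missing fractional part $Y_t$ from the flow of limit
orders, modelled as a Cox process with intensity $\mu h(Y_t)$. The response function $h$ is unknown
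and has to be estimated first. Their main result is a functional central limit theorem at rate
$\sqrt T$ for estimators of $h$ and $h^{-1}$, under the condition $T^{5/2+\varepsilon}/\mu\to0$.

To our knowledge, neither this rate nor this condition has been improved. In related latent price
models, \cite{De} studies filtering with a known response function, and \cite{NY} proves the
consistency of maximum likelihood over a finite parameter set.

We show that both can be improved. Under exactly the assumptions of \cite{DRR}, the uniform error can
be made $o_P(T^{-5/8})$, and even $o_P(T^{-9/8})$ if $h'$ is Lipschitz. More generally, take
$\mu=T^\alpha$ with $\alpha>0$. For response functions of regularity $\beta\in[1,2]$, with derivative
between two positive constants, we prove that the minimax error is
\begin{equation}\label{exponent}
T^{-\min(1/2+\alpha/4,\ \alpha\beta/4)}
\end{equation}
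up to logarithms. Hence, uniformly over the class of \cite{DRR}, which is $\beta=1$, the rate
$\sqrt T$ can be beaten when $\alpha>2$ and cannot be reached when $\alpha<2$.

\subsection{Ideas behind the procedure}

The estimator of \cite{DRR} ranks local counts and reads their quantile of level $u$ as $h(u)$. Its
error of order $T^{-1/2}$ arises because the occupation measure of $Y$ is not exactly uniform. We keep
these quantiles as values of the response function, and we estimate again the points at which these
values are taken. This amounts to measuring, on the price scale, the width of the bin between two
consecutive quantiles.

We do this in two ways. The first uses the probability that the price, seen in a narrow bin, is found
there again shortly afterwards. This probability is nearly proportional to the width of the bin. An
extrapolation over several delays makes the proportionality almost exact, with no extra smoothness of
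$h$. The second way uses the quadratic variation of the intensity inside the bin. It needs more
smoothness but loses no logarithm.

Several ingredients have earlier sources. Estimating a diffusion coefficient level by level goes back
to \cite{FZ}, and unknown monotone transforms of diffusions observed without noise are studied in
\cite{BHK}. The exponent $1/4$ is familiar for volatility under noise \cite{GJ}. Our second statistic
is of pre-averaging type \cite{JLMPV}; see \cite{SMZ} for quadratic covariations involving an
intensity. Richardson extrapolation is applied to another bias for noisy diffusions in \cite{MS}.
Using a fixed number of visits to each bin is in the spirit of sequential estimation \cite{LS}, and
one of our lower bounds uses priors with matching moments, as in \cite{LNS}.

\subsection{Organization of the paper}

Section \ref{mod} gives the setting and Section \ref{propY} collects some facts about $Y$. We build
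the estimators in Section \ref{stat} and state their limit theorems in Section \ref{thms}. Section
\ref{low} gives the lower bound and Section \ref{price} deals with the efficient price. Section
\ref{conc} lists what remains open. The proofs are in Section \ref{proofs}.

\section{The model}\label{mod}

The model is that of \cite{DRR}. The efficient price is $P_t=P_0+\sigma W_t$, where $\sigma>0$ is
fixed and unknown, $W$ is a Brownian motion, and $P_0$ is independent of $W$ and uniform between two
consecutive integers. We put $Y_t=P_t-\lfloor P_t\rfloor$. Given $P$, the order flow $N$ is a Poisson
process with intensity $\mu h(Y_t)$. Only $N$ is observed, on $[0,T]$.

\paragraph{Assumption H1($\beta$): Response function}
Let $\beta\in[1,2]$, $0<c_1<\min(c_2,2)$ and $c_3>0$. The function $h$ belongs to the class $\cH_\beta$
of $\mathcal C^1$ functions from $[0,1)$ to $\mathbb R_+$ such that
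$$\int_0^1h=1,\qquad c_1\le h'\le c_2,$$
and, if $\beta>1$, $|h'(x)-h'(y)|\le c_3|x-y|^{\beta-1}$. We extend $h$ continuously to $[0,1]$.

\medskip
Thus H1(1) is the assumption on $h$ made in \cite{DRR}. The restriction on $c_1$ only excludes classes
with at most one element.

\paragraph{Assumption H2: Asymptotic setting}
We have $T\to\infty$ and $\mu=\mu_T\to\infty$.

\medskip
As in \cite{DRR}, the tuning depends on the order of magnitude of $\mu$. We use a deterministic
sequence $\nu=\nu_T$ with $1/4\le\mu/\nu\le4$, and explain in Section \ref{thms} how to choose it from
the data. The intensity is $\nu\lambda(Y_t)$, with $\lambda=(\mu/\nu)h$. We write $g$ for the inverse
of $\lambda$, extended to $[-\infty,\infty]$ by the values $0$ and $1$.

\section{Properties of the process $Y_t$}\label{propY}

The process $Y$ is a stationary Brownian motion on the circle $\mathbb R/\mathbb Z$, and each $Y_t$ is
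uniform and independent of $W$. Its transition density
$$p_t(x)=\frac1{\sigma\sqrt{2\pi t}}\sum_{j\in\mathbb Z}e^{-(x+j)^2/(2\sigma^2t)}
=\sum_{j\in\mathbb Z}e^{-2\pi^2\sigma^2j^2t}\cos(2\pi jx)$$
satisfies
\begin{equation}\label{heat}
p_t\le Ct^{-1/2}\ \ (t\le1),\qquad p_t\le\sqrt{D/t}\;p_D\ \ (t\le D),\qquad|p_t''|\le Ct^{-3/2}\ \ (t>0).
\end{equation}

Let $\ell_t$ be the continuous occupation density of $Y$ over $[0,t]$. Then
\begin{equation}\label{lln}
\sup_y|\ell_t(y)/t-1|\to0\quad\text{almost surely as }t\to\infty.
\end{equation}
Indeed, $(\ell_{j+1}-\ell_j)_j$ is a stationary ergodic sequence of continuous functions with mean $1$.
Their supremum norm is integrable, because the range and the maximal local time of a Brownian motion on
$[0,1]$ have moments of all orders \cite[Chapter XI]{RY}. Averages of such a sequence converge in norm,
by the ergodic theorem in separable Banach spaces \cite[Section 4.2]{Kr}, and $\ell_t$ is monotone in $t$.

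\section{Estimating the response function}\label{stat}

Throughout the paper,
$$L=\lceil\log\nu\rceil,\quad\delta=\nu^{-1/4},\quad\Delta=\delta^2,\quad
J=\lfloor\delta^{-1}L^{-2}\rfloor,\quad w=1/J,\quad H=\delta^2L^{10}.$$
For a time interval $I$, let $\bar N(I)=N(I)/(\nu|I|)$.

\subsection{Marks, bins and windows}

A local count is misleading if the price crosses an integer while it is recorded, so we first detect
such crossings. Cut $(t,t+\Delta]$ into $\lfloor\nu^{1/2}L^{-4}\rfloor$ equal cells. Let $\xi_1$ be the
value of $\bar N$ on the first cell, and let $\xi_*$ and $\xi^*$ be its smallest and largest values over
the cells. The \emph{mark} at time $t$ is
$$Z_t=\begin{cases}
\bar N((t,t+\Delta])&\text{if }\xi^*-\xi_*\le L^{-1/2},\\
-\infty&\text{if }\xi^*-\xi_*>L^{-1/2}\text{ and }\xi_1\le(\xi_*+\xi^*)/2,\\
+\infty&\text{otherwise.}
\end{cases}$$
For $1\le a<J$, let $q_a$ be the quantile of level $a/J$ of $Z_t$, with $t$ uniform on
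$[0,T/3-\Delta]$. The \emph{bins} are $B_1=[-\infty,q_1]$, $B_a=(q_{a-1},q_a]$ and
$B_J=(q_{J-1},\infty]$. The indices $2\le a\le J-1$ are called \emph{inner}. On the price scale, the
bins have unknown endpoints and widths
$$u_0=0,\quad u_a=g(q_a),\quad u_J=1,\qquad w_a=u_a-u_{a-1}.$$

We estimate the widths from the last third of the sample. Given a length $D$, set
$$n=\lfloor T/(3D)\rfloor,\qquad Q=\lfloor n/(4J)\rfloor,\qquad s_i=2T/3+iD.$$
For $0\le i<n$, the \emph{window} $(s_i,s_{i+1}]$ has \emph{label} $A_i=a$ if $Z_{s_i}\in B_a$. Let
$\cI_a$ be the set of the first $Q$ indices with label $a$, or of all of them if there are fewer.

Given estimators $m=(m_a)$ of the numbers $w_a/\sigma$, put
$$\hat u_b=\sum_{a\le b}m_a\Big/\sum_{a\le J}m_a.$$
Let $\lambda_m$ be the piecewise linear function through the points $(\hat u_a,q_a)$, $1\le a<J$, with
its first and last pieces prolonged to cover $[0,1]$. The associated estimator of $h$ is
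$h_m=\lambda_m/\int_0^1\lambda_m$. If some $m_a$ is not positive or some quantity is undefined, all
estimators take an arbitrary fixed value.

\subsection{Widths from returns}

Take $D=H+2\Delta$. For $1\le k\le L$, let
$$t_k=\frac H{k^2},\qquad\gamma_k=2(-1)^{k+1}\binom{2L}{L+k}\Big/\binom{2L}{L}.$$
The $\gamma_k$ are normalized central difference weights. We define
$$R_i=\sqrt{2\pi H}\sum_{k=1}^L\frac{\gamma_k}k\,\I_{\{Z_{s_i+\Delta+t_k}\in B_{A_i}\}},\qquad
\hat m_a=\frac1Q\sum_{i\in\cI_a}R_i,$$
and $\hat\lambda=\lambda_{\hat m}$, $\hat h=h_{\hat m}$. The fluctuations of $\hat h$ will be of size
$\varepsilon_T$, where
$$\varepsilon_T^2=\frac{\sqrt{2\pi H}\,\Gamma}{Q},\qquad\Gamma=\sum_{k=1}^L\frac{\gamma_k^2}k.$$
Since $2(1-k^2/L)\le|\gamma_k|\le2$, we have $\Gamma\asymp\log L$, and so
$\varepsilon_T^2\asymp\delta^2L^{13}(\log L)/T$.

\subsection{Widths from increments}

Now take $D=3\Delta$, with the corresponding $n$, $Q$ and $\cI_a$. Let $Z_i'$ and $Z_i''$ be the values
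of $\bar N$ on the second and the last third of window $i$. Set
$$S_i^0=\frac3{2\Delta}\big((Z_i''-Z_i')^2-\delta^2(Z_i'+Z_i'')\big),\qquad
S_i=S_i^0\,\I_{\{|S_i^0|\le L^3\}},\qquad\bar S_a=\frac1Q\sum_{i\in\cI_a}S_i.$$
We put $\tilde m_a=(q_a-q_{a-1})/\sqrt{\bar S_a}$ for inner $a$, and keep $\tilde m_1=\hat m_1$ and
$\tilde m_J=\hat m_J$. This gives $\tilde\lambda=\lambda_{\tilde m}$ and $\tilde h=h_{\tilde m}$.
Neither $\hat h$ nor $\tilde h$ uses $\sigma$, $\beta$, $c_1$, $c_2$ or $c_3$.

\section{Limit theorems for the response function}\label{thms}

For a continuous process $V$ on $[0,1]$ with $V(0)=0$, let
$$V^\circ(u)=V(u)-uV(1),\qquad\Xi(V)=-h'V^\circ+h\int_0^1h'(u)V^\circ(u)\,du.$$
As $h'$ is bounded and $V^\circ(1)=0$, $\Xi(V)$ extends continuously to $[0,1]$. We denote by $W'$ a
standard Brownian motion. Our first result requires no relation between $T$ and $\mu$ for the rate.

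\begin{theorem}\label{th1}
Assume H1($\beta$) for some $\beta\in[1,2]$, and H2. Then, uniformly over $\cH_\beta$,
$$\|\hat h-h\|_\infty=O_P\Big(\frac{(\log\mu)^7}{T^{1/2}\mu^{1/4}}+\frac{(\log\mu)^{2\beta}}{\mu^{\beta/4}}\Big).$$
If moreover $T\le T_\beta:=\nu^{(\beta-1)/2}L^{13-4\beta}$, then for each $h\in\cH_\beta$,
$$\varepsilon_T^{-1}(\hat h-h)\tod\sqrt\sigma\;\Xi(W')\quad\text{in }C[0,1].$$
\end{theorem}

Since $T_\beta\to\infty$, the last condition can always be met by using only the data on
$[0,T\wedge T_\beta]$. So under the assumptions of \cite{DRR} we get a functional central limit theorem
with error at most of order $\mu^{-1/4}(\log\mu)^7=o(T^{-5/8})$. The limit is driven by a Brownian bridge.

When $h'$ is Lipschitz, the second estimator removes the logarithms.

\begin{theorem}\label{th2}
Assume H1(2), H2 and $T\le\mu^{1/2}(\log\mu)^{-13}$. Then, uniformly over $\cH_2$,
$$\|\tilde h-h\|_\infty=O_P(T^{-1/2}\mu^{-1/4}).$$
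If moreover $\nu/\mu\to1$, then for each $h\in\cH_2$,
$$T^{1/2}\mu^{1/4}(\tilde h-h)\tod\Xi(V)\quad\text{in }C[0,1],\qquad
V(u)=3\sqrt2\int_0^u\Big(1+\frac{3h(y)}{\sigma^2h'(y)^2}\Big)dW'_y.$$
\end{theorem}

Both limit theorems carry over to the inverse function. Indeed, at $u=\hat h^{-1}(x)$ we have
$h(h^{-1}(x))-h(u)=(\hat h-h)(u)$, and likewise for $\tilde h$. By the mean value theorem, a limit $\Xi$
for the estimator of $h$ gives the limit $-(\Xi/h')\circ h^{-1}$ for its inverse, at the same rate, on
compact subsets of $(h(0),h(1))$.

The two uniform bounds also hold with the data driven choice $\nu=2^{\lfloor\log_2(N_T/T)\rfloor}$.
Indeed, \eqref{lln} gives $N_T/(\mu T)\to1$ in probability, uniformly in $h$. So with probability
tending to one, this choice is among the at most five powers of two in $[\mu/4,4\mu]$.

\section{Optimality of the rates}\label{low}

\begin{theorem}\label{th3}
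Let $\beta\in[1,2]$. Assume H2 and $T\le\mu^K$ for some $K>0$. There is $c>0$ such that
$$\liminf_{T\to\infty}\ \inf_{\bar h}\ \sup_{h\in\cH_\beta}
\PP\Big[\|\bar h-h\|_\infty\ge c\Big(\frac1{T^{1/2}\mu^{1/4}}+\frac1{\mu^{\beta/4}(\log\mu)^{2\beta}}\Big)\Big]\ge\frac14,$$
where the infimum is over all estimators, including those which use $\sigma$ and $\mu$.
\end{theorem}

Hence the rate of Theorem \ref{th2} is exactly minimax. When $T\le\mu^K$, the rate of Theorem \ref{th1}
is minimax up to logarithms, which gives \eqref{exponent}. The second term is a resolution limit: the
phase of an oscillation of $h$ at a scale slightly below $\mu^{-1/4}$ cannot be recovered over any
horizon polynomial in $\mu$.

\section{Estimation of the efficient price}\label{price}

For a deterministic time $t=t_T\in[\Delta,T]$, we follow the plug-in approach of \cite{DRR} and set
$$\widehat Y_t=\hat\lambda^{-1}\big(\bar N((t-\Delta,t])\big),\qquad
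\widetilde Y_t=\tilde\lambda^{-1}\big(\bar N((t-\Delta,t])\big),$$
the inverses being extended by $0$ and $1$.

\begin{corollary}\label{cor}
Under H1(1) and H2, $\widehat Y_t-Y_t=O_P(\mu^{-1/4}(\log\mu)^7)$. Under the assumptions of Theorem
\ref{th2}, with $\nu/\mu\to1$,
$$\mu^{1/4}(\widetilde Y_t-Y_t)\tod\Big(\frac{\sigma^2}3+\frac{h(U)}{h'(U)^2}\Big)^{1/2}W'_1,$$
where $U$ is uniform on $[0,1]$ and independent of $W'$.
\end{corollary}

In the asymptotic setting of \cite{DRR}, both errors are $o_P(T^{-5/8})$, whereas the error obtained
there is of order $T^{-1/2}$.

\section{Conclusion}\label{conc}

The short time dynamics of the order flow contain information on the response function which its
occupation measure does not use. Exploiting them gives the minimax exponent for $\beta\in[1,2]$ whenever
$T$ is at most a power of $\mu$.

Some questions remain open. Outside the setting of Theorem \ref{th2}, our upper and lower bounds differ
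by logarithms, and we do not treat $\beta>2$. We do not claim that the variance in Theorem \ref{th2} is
the smallest possible. Finally, the powers of $L$ and the sample splitting were chosen to keep the proofs
short. The results are asymptotic, and the tuning would have to be reconsidered for use on market data.

\section{Proofs}\label{proofs}

The letters $c$ and $C$ stand for positive constants which depend only on $\sigma$, the class and $K$,
and $T$ is assumed large. A quantity, or the probability of an event, is \emph{negligible} if it is
$O(e^{-cL^2})$. It remains so after multiplication by a power of $\nu$. All bounds are uniform over
$\cH_\beta$, and $h$ is fixed only for convergence in law. We let $\mathcal F_t=\sigma(P_s,N_s:s\le t)$
and write $\PP_y$ for the law given $Y_0=y$. Note that $w\sim\delta L^2$ and $\sqrt H\sim wL^3$.

\subsection{The marks}

\begin{lemma}\label{marks}
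There are events $G_t$, each determined in the same way by $Y_t$ and the increments of $(W,N)$ on
$[t,t+\Delta]$, such that:

(i) $\PP[G_t^c]\le C\delta^2L^3$, and on $G_t$ we have $|P_{t+\Delta}-P_t|\le\delta L$ and
$|g(Z_t)-Y_t|\le C_0\delta L$, for a constant $C_0$;

(ii) $|\PP[Z_t\le\lambda(u)]-u|\le Cw^\beta$ for $w/2\le u\le1-w/2$.
\end{lemma}

\begin{proof}
Take $t=0$. The cells have length $\Delta'\sim L^4/\nu$. Put $\eta=L\sqrt{\Delta'}\sim\delta^2L^3$, and
let $E$ be the event on which:
\begin{itemize}
\item $|P_s-P_0|\le\delta L$ for $s\le\Delta$, and $P$ oscillates by at most $\eta$ on each cell;
\item $\bar N$ differs from the time average of $\lambda(Y)$ by at most $1/L$ on each cell, and by at
most $\delta L$ on $(0,\Delta]$.
\end{itemize}
By Gaussian and Poisson tail bounds, $E^c$ is negligible under every $\PP_y$. Let $G_0$ be the part of
$E$ on which $P_0$, $\min_{[0,\Delta]}P$ and $\max_{[0,\Delta]}P$ are all at distance more than $\eta$
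from $\mathbb Z$. These three variables are uniform modulo $1$, so $\PP[G_0^c]\le C\delta^2L^3$.

If $E$ holds and $P$ meets no integer on $[0,\Delta]$, then $\xi^*-\xi_*\le2/L+C\delta L$. Hence
$Z_0=\bar N((0,\Delta])=\lambda(Y_0)+O(\delta L)$. If $G_0$ holds and $P$ meets an integer, the cells
containing the minimum and the maximum lie entirely on opposite sides of this integer. So $\xi_*$ and
$\xi^*$ are within $2/L$ of $\lambda(0)$ and $\lambda(1)$. The first cell lies entirely on the side of
$P_0$. Therefore either $Y_0\le\delta L$ and $Z_0=-\infty$, or $Y_0\ge1-\delta L$ and $Z_0=+\infty$.
This proves (i).

Now let $x=\lambda(u)$ and $\varrho=C_1\delta L$, with $C_1=C_0+1+4/c_1$. By the above,
$$\PP[Z_0\le x]=u-\varrho+\int_{u-\varrho}^{u+\varrho}\PP_y\big[\bar N((0,\Delta])\le x\big]dy+O(\delta^2L^3).$$
Let $\bar\lambda_y$ be the average over $[0,\Delta]$ of $\lambda(y+\sigma W_s\bmod 1)$. Let $\tau$ be
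$\delta^2$ times an independent Gamma variable with shape $\lfloor x/\delta^2\rfloor+1$ and scale $1$.
By the relation between Poisson counts and arrival times, the integrand is $\PP[\bar\lambda_y<\tau]$.
Outside a negligible event, $|\tau-x|\le\delta L$ and $\sup_{s\le\Delta}|\sigma W_s|\le\delta L$. Then,
for all $|y-u|\le\varrho$,
$$\bar\lambda_y=x+\lambda'(u)(y-u+\sigma\bar W)+O((\delta L)^\beta),\qquad\bar W=\frac1\Delta\int_0^\Delta W_s\,ds.$$
So the set of these $y$ with $\bar\lambda_y<\tau$ has Lebesgue measure
$$\varrho-\sigma\bar W+(\tau-x)/\lambda'(u)+O((\delta L)^\beta).$$
Since $\E\bar W=0$ and $|\E\tau-x|\le\delta^2$, Fubini's theorem gives (ii).
\end{proof}

\subsection{The bins and the windows}

\begin{lemma}\label{bins}
We have $\max_a|w_a/w-1|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $F$ and $F_Z$ be the distribution functions of $Y_t$ and $g(Z_t)$, for $t$ uniform on
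$[0,T/3-\Delta]$. By \eqref{lln}, $\|F'-1\|_\infty=o_P(1)$ on $[0,1]$. The proportion of times at which
$G_t$ fails is $O_P(\delta^2L^3)$. Lemma \ref{marks}(i) therefore gives
$\|F_Z-F\|_\infty=O_P(\delta L)=o_P(w)$. As $u_a$ is a quantile of level $a/J$ of $F_Z$, we get
$F(u_a)=aw+o_P(w)$ uniformly in $a$. The result follows by taking differences.
\end{proof}

The bins are $\mathcal F_{T/3}$-measurable. Given $\mathcal F_{T/3}$, the law of $Y_{2T/3}$ is within
$\|p_{T/3}-1\|_1=o(1)$ of the uniform law in total variation. So it is enough to prove Theorems
\ref{th1} and \ref{th2} for a stationary process and an arbitrary \emph{deterministic} sequence of bins
with $\max_a|w_a/w-1|\to0$. We assume this from now on. In particular $q_a=\lambda(u_a)$ for $1\le a<J$.

Let
$$\phi_a(y)=\PP_y[Z_0\in B_a,G_0],\qquad\pi_a=\int_0^1\phi_a,\qquad\pi_a'=\PP[Z_0\in B_a,G_0^c].$$
By Lemma \ref{marks}, $\phi_a$ vanishes outside $[u_{a-1}-C_0\delta L,u_a+C_0\delta L]$, and
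\begin{equation}\label{pi}
\pi_a=w_a+O(\delta L),\qquad\sum_{a\le b}\pi_a=u_b+O(w^\beta),\qquad\sum_a\pi_a'\le C\delta^2L^3.
\end{equation}
Window $i$ is called \emph{good} if $G_{s_i}$ holds, and \emph{bad} otherwise. There are
$O_P(n\delta^2L^3)=o_P(nw)$ bad windows. The next two lemmas apply to both values of $D$, for which
$Q\asymp nw\ge c\delta^{-1}L^{-8}$.

\begin{lemma}\label{quota}
With probability tending to one, every $\cI_a$ has $Q$ elements.
\end{lemma}

\begin{proof}
Let $\zeta_i\in[0,1]$ be adapted variables with conditional means $x_i$. For every real $\vartheta$,
$\exp(\vartheta\sum\zeta_i-(e^\vartheta-1)\sum x_i)$ has expectation at most $1$. Taking
$\vartheta=\pm0.1$, we get with probability at least $1-2e^{-L}$,
$$0.95\sum x_i-10L\le\sum\zeta_i\le1.06\sum x_i+10L.$$
Let $I_a=(u_{a-1}+C_0\delta L,u_a-C_0\delta L)$. We apply these bounds, for $1\le i<n$ and the
filtration $(\mathcal F_{s_i})$, to the variables $\I_{I_a}(Y_{s_i})$ and to the variables
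$D^{-1}\int_{s_{i-1}}^{s_i}\I_{I_a}(Y_t)dt$. By \eqref{heat}, the conditional means of the latter are at
most twice those of the former. By \eqref{lln}, the latter sum to $nw(1+o_P(1))$, uniformly in $a$. Since
$Je^{-L}\to0$ and $L=o(nw)$, with probability tending to one we have
$\sum_i\I_{I_a}(Y_{s_i})\ge0.4\,nw$ for all $a$. A good window with $Y_{s_i}\in I_a$ has label $a$, and
$Q\le nw/4$.
\end{proof}

Put $\cG_i=\mathcal F_{s_i+\Delta}$. The label $A_i$ and the events $G_{s_i}$ and $\{i\in\cI_a\}$ are
$\cG_i$-measurable.

\begin{lemma}\label{mart}
Let $X_i$ be $\mathcal F_{s_{i+1}}$-measurable, with $\E[X_i|\cG_i]=0$, $\E[X_i^2|\cG_i]\le C$ and
$|X_i|\le CL^3$. Set
$$M_b=\frac1{\sqrt{JQ}}\sum_{a\le b}\sum_{i\in\cI_a}X_i.$$
Then $\max_b|M_b|=O_P(1)$ and $\max_b|M_b-M_{b-1}|=O_P(J^{-1/4})$. Suppose moreover that
$\E[X_i^2|\cG_i]=v(A_i/J)+o(1)$ uniformly over good windows with inner label, where $v\in C[0,1]$. Then
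$M_{\lfloor J\cdot\rfloor}\tod\int_0^\cdot\sqrt v\,dW'$ in $D[0,1]$.
\end{lemma}

\begin{proof}
The variable $M_{b+j}-M_b$ is a sum over $i$ of martingale differences $d_i$, of which at most $jQ$ are
selected. Rosenthal's inequality \cite[Theorem 2.12]{HH} gives
$$\E|M_{b+j}-M_b|^4\le C\,\E\Big(\sum_i\E[d_i^2|\cG_i]\Big)^2+C\sum_i\E d_i^4
\le C\frac{j^2}{J^2}+C\frac{jL^{12}}{J^2Q}\le C\frac{j^2}{J^2}.$$
The case $j=1$ and a union bound give the estimate on the increments. By Kolmogorov's criterion, the
linear interpolation of $b/J\mapsto M_b$ is tight, so $\max_b|M_b|=O_P(1)$.

Under the additional assumption, Lemma \ref{quota} and the bound on the number of bad windows show that
the predictable covariation of $M_{\lfloor Ju\rfloor}$ and $M_{\lfloor Ju'\rfloor}$ tends in probability
to $\int_0^{u\wedge u'}v$. The differences are uniformly bounded by a quantity tending to zero. These are
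the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}, which yields the finite
dimensional convergence.
\end{proof}

\subsection{From the widths to the response function}

\begin{lemma}\label{transfer}
Suppose that $\max_a|\sigma m_a/w-1|=o_P(1)$, and let $\eta_b=\sigma\sum_{a\le b}m_a-u_b$. Then, with
probability tending to one,
$$\|\lambda_m-\lambda\|_\infty+\|h_m-h\|_\infty\le C\big(\max_b|\eta_b|+w^\beta\big).$$
If $r_T\to0$, $w^\beta=o(r_T)$ and $r_T^{-1}\eta_{\lfloor J\cdot\rfloor}\tod V$ with $V$ continuous, then
$r_T^{-1}(h_m-h)\tod\Xi(V)$ in $C[0,1]$.
\end{lemma}

\begin{proof}
We have $e_b:=\hat u_b-u_b=(\eta_b-u_b\eta_J)/(1+\eta_J)$, and $\hat u_a-\hat u_{a-1}=w(1+o_P(1))$
uniformly in $a$. Let $e$ be the piecewise linear function with $e(\hat u_b)=e_b$. Then
$\psi(u)=u-e(u)$ maps each $[\hat u_{a-1},\hat u_a]$ affinely onto $[u_{a-1},u_a]$.

A chord of $\lambda$ over an interval of length $O(w)$ differs from $\lambda$ by $O(w^\beta)$ within
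distance $O(w)$ of that interval. Hence $\lambda_m-\lambda\circ\psi=O(w^\beta)$ on
$[\hat u_1,\hat u_{J-1}]$. On $[0,\hat u_1]$ there is a further error $O(|e_1|+|e_2|)$, because the first
two slopes of $\psi$ are $1+O((|e_1|+|e_2|)/w)$. The other end is similar. So, with probability tending
to one,
$$\|\lambda_m-\lambda\circ\psi\|_\infty\le C(w^\beta+|e_1|+|e_2|+|e_{J-2}|+|e_{J-1}|).$$
The first claim follows, since $\lambda$ is Lipschitz and $\int\lambda=\mu/\nu$.

Under the additional assumptions, $r_T^{-1}e\tod V^\circ$, which vanishes at $0$ and $1$. The last
display is then $o_P(r_T)$. The function $h'$ is bounded, and uniformly continuous on compact subsets of
$[0,1)$. Together with $V^\circ(1)=0$, this gives $h\circ\psi-h=-h'e+o_P(r_T)$ uniformly. Thus
$(\nu/\mu)\lambda_m=h-h'e+o_P(r_T)$, and we conclude by dividing by the integral.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

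We begin with the property for which the weights were chosen: for $s\ge0$,
\begin{equation}\label{flat}
0\le1-\sum_{k=1}^L\gamma_ke^{-k^2s}\le L!\,s^L.
\end{equation}
Indeed, if $\Theta$ has law $N(0,2s)$, the middle term multiplied by $\binom{2L}L$ equals
$$\E\sum_{k=-L}^L(-1)^k\binom{2L}{L+k}\cos(k\Theta)=\E(2-2\cos\Theta)^L\le\E\Theta^{2L}=\frac{(2L)!}{L!}s^L.$$

Define $R_i^*$ as $R_i$, with the $k$-th indicator multiplied by that of $G_{s_i+\Delta+t_k}$. Write
$a=A_i$. By the Markov property, the $k$-th modified indicator has $\cG_i$-conditional mean
$$P_k=\int_0^1p_{t_k}(y-Y_{s_i+\Delta})\phi_a(y)\,dy\le Ckw/\sqrt H.$$
In particular $|\E[R_i^*|\cG_i]|\le CLw$. In the same way, $\E[|R_i-R_i^*|\,|\cG_i]\le CL\pi_a'$.

\paragraph{The mean.}
On a good window, every point of the support of $\phi_a$ is within distance $2w$ of $Y_{s_i+\Delta}$ on
the circle. For $|x|\le2w$, put $s=x^2/(2\sigma^2H)\le CL^{-6}$. Then
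\begin{equation}\label{kernel}
\frac{\sigma\sqrt{2\pi H}}k\,p_{t_k}(x)=e^{-k^2s}+O(e^{-c/H}).
\end{equation}
Since $L!s^L\le(CL^{-5})^L\le\nu^{-1}$, \eqref{flat} gives $\sigma\E[R_i^*|\cG_i]=\pi_a(1+O(\nu^{-1}))$
on good windows. Adding the contributions of the bad windows and of $R_i-R_i^*$, we obtain
\begin{multline}\label{rem}
\frac1Q\sum_a\sum_{i\in\cI_a}\Big(\big|\sigma\E[R_i^*|\cG_i]-\pi_a\big|+|R_i-R_i^*|\Big)\\
=O_P\Big(\nu^{-1}+\frac{Lw}Q\,n\delta^2L^3+L\sum_a\pi_a'\Big)=O_P(w^2).
\end{multline}

\paragraph{The variance.}
Let $v_T=\sqrt{2\pi H}\,w\Gamma/\sigma\asymp w^2L^3\log L$. The diagonal part of
$\E[(R_i^*)^2|\cG_i]$ is $2\pi H\sum_k\gamma_k^2P_k/k^2$. It is always $O(v_T)$. On good windows it is
$v_T(1+o(1))$, by \eqref{pi}, \eqref{kernel} and $k^2s\le CL^{-4}$.

For $k<l$, we have $t_k-t_l\ge H(l-k)/(k^2l)\ge2\Delta$. Using the Markov property twice, the conditional
probability that the $k$-th and $l$-th modified indicators both equal $1$ is at most
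$$\frac{Cw^2}{\sqrt{t_l(t_k-t_l-\Delta)}}\le\frac{Cw^2\,k\,l^{3/2}}{H\sqrt{l-k}}.$$
So the off-diagonal part is bounded by $Cw^2\sum_{k<l}\sqrt{l/(l-k)}\le Cw^2L^2=o(v_T)$. The squared
conditional mean obeys the same bound. Finally, $|R_i^*|\le C\sqrt H\log L$. Thus Lemma \ref{mart}
applies, with $v=1$, to
$$X_i=(R_i^*-\E[R_i^*|\cG_i])/\sqrt{v_T}.$$

\paragraph{End of the proof.}
We have $\sigma\sqrt{v_TJ/Q}=\sqrt\sigma\,\varepsilon_T$. By \eqref{pi}, \eqref{rem} and Lemmas
\ref{quota} and \ref{mart}, uniformly in $a$ and $b$,
\begin{equation}\label{first}
\sigma\sum_{a\le b}\hat m_a=u_b+\sqrt\sigma\,\varepsilon_TM_b+O_P(w^\beta),\qquad
\sigma\hat m_a=\pi_a+O_P(\varepsilon_TJ^{-1/4}+w^2).
\end{equation}
The last remainder is $o_P(w)$, so Lemma \ref{transfer} gives
$\|\hat h-h\|_\infty=O_P(\varepsilon_T+w^\beta)$. This implies the first claim. For the second one,
$w^{2\beta}/\varepsilon_T^2\asymp T/(T_\beta\log L)\to0$, and we use Lemma \ref{transfer} with
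$r_T=\varepsilon_T$.

\subsection{Proof of Theorem \ref{th2}}

Here $\beta=2$ and $D=3\Delta$. Let $\rho_T=\delta/\sqrt T$. Then $(JQ)^{-1/2}\sim6\rho_T$, and the
condition on $T$ gives
\begin{equation}\label{room}
w^2\le\delta^2L^6=o(\rho_T).
\end{equation}
For inner $a$, put $\theta_a=\sigma^2(q_a-q_{a-1})^2/w_a^2$, so that
$\sigma\tilde m_a=w_a(\bar S_a/\theta_a)^{-1/2}$. We extend $\lambda$ to $\mathbb R$ by taking $\lambda'$
continuous, and constant on each side of $[0,1]$.

\paragraph{Step 1: one window.}
For a function $f$ on $[0,2\Delta]$, let $\cD f=\Delta^{-1}\int_0^\Delta(f(s+\Delta)-f(s))ds$. Then
$\cD W$ has law $N(0,2\Delta/3)$. Define
$$\Psi(y)=\frac3{2\Delta}\E\big(\cD\lambda(y+\sigma W)\big)^2,\qquad
Y_i^+=Y_{s_i}+\sigma(W_{s_i+\Delta}-W_{s_i}).$$
Consider a good window with inner label, and condition on $\cG_i$. Then
$y:=Y_i^+=Y_{s_i+\Delta}$ lies in $[w/2,1-w/2]$. Outside a negligible event, the price meets no integer
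in the rest of the window and $|S_i^0|\le CL^2$. Moreover, each moment of $S_i^0$ is bounded by a power of
$\nu$. So truncation and integer crossings have a negligible effect on the moments below.

Given the price path, $Z_i'$ and $Z_i''$ are independent, with variances $\delta^2$ times their means.
Hence
\begin{equation}\label{meanS}
\E[S_i|\cG_i]=\Psi(Y_i^+)+O(\nu^{-1}).
\end{equation}
Given the path, $(Z_i''-Z_i')/\delta$ has mean $\sigma\lambda'(y)\cD W/\delta+O(\delta)$, where $W$ is
restarted at $s_i+\Delta$. Its next three cumulants are $2\lambda(y)+O(\delta)$, $O(\delta)$ and
$O(\delta^2)$. Also $Z_i'+Z_i''=2\lambda(y)+O(\delta)$. These remainders hold in every $L^p$. So the first
four moments of $(Z_i''-Z_i')/\delta$ are those of $N(0,\frac23\sigma^2\lambda'(y)^2+2\lambda(y))$ up to
$o(1)$, and
\begin{equation}\label{varS}
\text{Var}[S_i|\cG_i]=2\big(\sigma^2\lambda'(y)^2+3\lambda(y)\big)^2+o(1).
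\end{equation}

We now expand $\kappa=\log\Psi$. Let $l=\log\lambda'$, which is bounded and Lipschitz, and
$$r(y,x)=\frac{\lambda(y+x)-\lambda(y)}{\lambda'(y)}-x=\int_0^x\big(l(y+s)-l(y)\big)ds+O(|x|^3).$$
As $|r(y,x)|\le Cx^2$, we have
$$\kappa=\log(\sigma^2\lambda'^2)+\zeta+O(\delta^2),\qquad
\zeta(y)=\frac3{\sigma\Delta}\E\big[\cD W\;\cD r(y,\sigma W)\big]=O(\delta).$$
For $u,u'\in[0,1]$, $\int_u^{u'}r(y,x)dy=\frac{x^2}2(l(u')-l(u))+O(|x|^3)$. By symmetry,
$\E[\cD W\,\cD(W^2)]=0$, so $\int_u^{u'}\zeta=O(\delta^2)$. Therefore $\kappa$ is bounded, and
\begin{equation}\label{kappa}
|\kappa(y)-\kappa(y')|\le C(|y-y'|+\delta),\qquad
\int_u^{u'}\kappa=\int_u^{u'}\log(\sigma^2\lambda'^2)+O(\delta^2).
\end{equation}

\paragraph{Step 2: decomposition.}
On a good window with inner label $a$, let $f_i=\kappa(Y_i^+)-\log\theta_a$. Then $f_i=O(w)$, and
\eqref{meanS} gives $\E[S_i|\cG_i]/\theta_a-1=f_i+O(w^2)$. Let $\bar f_a=O(w)$ be the mean of $f_i$
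conditional on the event $G_{s_i}\cap\{A_i=a\}$. It does not depend on $i$. On this event set
$$F_i^a=f_i-\bar f_a,\qquad X_i=\frac{w_a}{2w\theta_a}\big(S_i-\E[S_i|\cG_i]\big).$$
Put $F_i^a=0$ off this event, and $X_i=0$ if the window is bad or its label is not inner. On the event of
Lemma \ref{quota},
$$\frac{\bar S_a}{\theta_a}-1=x_a+\bar f_a+y_a+z_a,\qquad
x_a=\frac{2w}{w_aQ}\sum_{i\in\cI_a}X_i,\qquad y_a=\frac1Q\sum_{i\in\cI_a}F_i^a,$$
where $|z_a|\le Cw^2+CL^3b_a/Q$ and $b_a$ is the number of bad windows with label $a$. Hence
\begin{equation}\label{z}
\sum_aw|z_a|=O_P(\delta^2L^6),\qquad\max_a|z_a|=o_P(1).
\end{equation}
By \eqref{varS}, Lemma \ref{mart} applies to the $X_i$, with $v=\frac12(1+3h/(\sigma^2h'^2))^2$ when
$\nu/\mu\to1$. It gives $\max_a|x_a|=O_P(\rho_TJ^{3/4})=o_P(1)$. Since $\E x_a^2\le C/Q$, we also have
\begin{equation}\label{x}
\frac12\sum_{a=2}^bw_ax_a=\frac{M_b}{\sqrt{JQ}},\qquad\sum_awx_a^2=O_P(1/Q)=o_P(\rho_T).
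\end{equation}

\paragraph{Step 3: the terms $y_a$.}
Fix $a$. The sequence $(F_i^a)_i$ is stationary, centered and bounded by $Cw$. Moreover $F_i^a=0$ unless
$Y_{s_i}$ and $Y_{s_i+\Delta}$ both lie in a fixed interval of length $2w$. So $\E(F_0^a)^2\le Cw^3$, and
for $j\ge1$,
$$\E[F_0^aF_j^a]=\iint\varphi_+(y)\,p_{jD-\Delta}(y'-y)\,\varphi_-(y')\,dy\,dy',$$
where $\varphi_+(y)=\E[F_0^a|Y_{s_0+\Delta}=y]$ and $\varphi_-(y)=\E[F_0^a|Y_{s_0}=y]$. These two functions
have integral zero. They thus have primitives supported in the same interval, with $L^1$ norm $O(w^3)$.
Integrating by parts in each variable and using \eqref{heat}, we get
$|\E[F_0^aF_j^a]|\le Cw^6(j\Delta)^{-3/2}\le Cw^3L^6j^{-3/2}$.

It follows that any sum of $j$ consecutive terms has second moment at most $Cjw^3L^6$. Under such a linear
bound, the Rademacher--Menshov inequality \cite{Se} bounds the second moment of the largest of the first
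$n$ partial sums, in absolute value, by $(\log_22n)^2\,Cnw^3L^6$. Now $Qy_a$ is one of these partial
sums, and $\log n\le CL$. Therefore $\E|y_a|\le CL^4\sqrt{w/n}$, and
\begin{equation}\label{y}
\sum_aw|y_a|=O_P(L^4\sqrt w\,\rho_T)=o_P(\rho_T).
\end{equation}

\paragraph{Step 4: the terms $\bar f_a$.}
We show that, uniformly in $b<J$,
\begin{equation}\label{f}
\sum_{a=2}^bw_a\bar f_a=O(w^2).
\end{equation}
Consider one window, and drop its index from $G$, $Z$, $Y$ and $Y^+$. For $1\le b<J$, the variable
$\I_G\I_{\{Z\le q_b\}}-\I_{\{Y\le u_b\}}$ has mean $O(w^2)$ by \eqref{pi}. On $G$ it vanishes unless
$|Y-u_b|\le C_0\delta L$. This has probability $O(\delta L)$, and then $\kappa(Y^+)=\kappa(u_b)+O(\delta L)$.
Hence
$$\E\big[\I_G\I_{\{Z\le q_b\}}\kappa(Y^+)\big]=\E\int_0^{u_b}\kappa(y+\sigma W_\Delta)dy+O(w^2)
=\int_0^{u_b}\kappa+O(w^2).$$
For the last equality, note that by \eqref{kappa} the shift changes the integral by
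$\sigma W_\Delta(\kappa(u_b)-\kappa(0))+O(W_\Delta^2+\delta|W_\Delta|)$. We deduce that
$$\sum_{a=2}^b\pi_a\bar f_a=\int_{u_1}^{u_b}\kappa-\sum_{a=2}^b\pi_a\log\theta_a+O(w^2).$$
By \eqref{pi}, the partial sums of $\pi_a-w_a$ are $O(w^2)$. So $\pi_a$ can be replaced by $w_a$ on both
sides at a cost $O(w^2)$. On the left this uses $\bar f_a=O(w)$. On the right it follows by summation by
parts, since $|\log\theta_{a+1}-\log\theta_a|\le Cw$. Finally, $\sqrt{\theta_a}/\sigma$ is the average of
$\lambda'$ over $[u_{a-1},u_a]$, so
$$w_a\log\theta_a=\int_{u_{a-1}}^{u_a}\log(\sigma^2\lambda'^2)+O(w^3).$$
With \eqref{kappa}, this proves \eqref{f}.

\paragraph{Step 5: end of the proof.}
Since $y_a=O(w)$, Step 2 gives $\max_a|\bar S_a/\theta_a-1|=o_P(1)$. So for inner $a$,
$$\sigma\tilde m_a=w_a\Big(1-\tfrac12(x_a+\bar f_a+y_a+z_a)+O(x_a^2+z_a^2+w^2)\Big).$$
For $a\in\{1,J\}$, \eqref{pi}, \eqref{first} and \eqref{room} give $\sigma\tilde m_a=w_a+o_P(\rho_T)$.
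Combining \eqref{room} and \eqref{z}--\eqref{f}, we obtain uniformly in $b$
$$\sigma\sum_{a\le b}\tilde m_a=u_b-6\rho_TM_b+o_P(\rho_T).$$
Both claims now follow from Lemmas \ref{mart} and \ref{transfer}, with $r_T=\rho_T$, and the symmetry of $W'$.

\subsection{Proof of Theorem \ref{th3}}

We take $\nu=\mu$. If two elements of $\cH_\beta$ are at distance $2r$ and the corresponding laws of $N$
are within $1/2$ in total variation, then any estimator has error at least $r$ with probability at least
$1/4$ under one of them \cite[Theorem 2.2]{Ts}. It is enough to find such a pair for each of the two terms.
Fix $b\in(c_1,\min(c_2,2))$ and let $h_0(y)=1+b(y-1/2)$, which is bounded away from zero on $[0,1]$.

\paragraph{The first term.}
Let $\varphi\ne0$ be smooth and $1$-periodic, with mean zero and support in $[1/3,2/3]+\mathbb Z$. Let
$\epsilon=c_0\delta/\sqrt T$ and $h_1(y)=h_0(y+\epsilon\varphi(y))$. Then $h_1\in\cH_\beta$ and
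$\|h_1-h_0\|_\infty\ge c\epsilon$. We approximate $P+\epsilon\varphi(P)$ by a Brownian motion with drift:
$$U_t=\epsilon\int_0^te^{-(t-s)/\Delta}\,d\varphi(P_s),\qquad P'=P+\epsilon\varphi(P)-U.$$
Then $dP_t'=\sigma dW_t+\Delta^{-1}U_t\,dt$. Integration by parts gives $|U_t|\le C\epsilon$, and It\^o's
formula gives $\E U_t^2\le C\epsilon^2\Delta$. The law of $P_0'$ has density $1+O(\epsilon)$ with respect to
that of $P_0$. By Girsanov's theorem, the Kullback--Leibler divergence of the law of $P'$ from that of
$P$, on $[0,T]$, is at most
$$C\epsilon^2+\frac1{2\sigma^2\Delta^2}\int_0^T\E U_t^2\,dt\le Cc_0^2.$$

We compare the law of $(P',N)$ under $h_1$ with the law of $(P,N)$ under $h_0$. Let $Y'$ be the fractional
part of $P'$. By the chain rule, convexity and the formula for the divergence between Poisson processes,
the divergence between these laws is at most
$$Cc_0^2+C\mu\int_0^T\E\big(h_1(Y_t)-h_0(Y_t')\big)^2dt.$$
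The difference in the integrand equals $bU_t$, unless $\lfloor P_t'\rfloor\ne\lfloor P_t'+U_t\rfloor$. In
that case $\varphi(P_t)=0$ and $P_t$ is within $|U_t|$ of an integer. If in addition $P$ oscillates by less
than $1/4$ on $[(t-\delta)^+,t]$, then $\varphi(P)$ vanishes on this interval, and $|U_t|\le Ce^{-1/\delta}$.
As $Y_t$ is uniform, the exceptional case has probability $O(e^{-c/\delta})$. The divergence is therefore
at most
$$Cc_0^2+C\mu T(\epsilon^2\Delta+e^{-c/\delta})\le Cc_0^2+o(1).$$
The same bound holds for the laws of $N$ alone. For small $c_0$, Pinsker's inequality concludes.

\paragraph{The second term.}
In this part, we set
$$v=\delta/L,\qquad m=\lceil K+1\rceil L,\qquad s=\frac v{4m},\qquad a=c_0s^\beta,\qquad\chi(x)=e^{-x^2/(2v^2)},$$
and, for $|x|\le1/2$,
$$h_\pm(1/2+x)=1+bx\pm a\chi(x)\sin(\pi x/s).$$
The perturbation is odd, and its first two derivatives are $O(a/s)$ and $O(a/s^2)$. So $h_\pm\in\cH_\beta$
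for small $c_0$. Taking $x=s/2$ shows that $\|h_+-h_-\|_\infty\ge a\asymp(\delta/L^2)^\beta$. We prove
that the two laws of $N$ are at total variation distance $o(1)$. The idea is that shifting the price by
$s$ exchanges the two signs, and that the parity of a suitable random multiple of $s$ cannot be detected.

\emph{One passage near $1/2$.} Let $X_t=x_0+\sigma W_t$, with $|x_0|=2\delta$, be the position of the
price relative to a half-integer. For real $z$, define $X'=X-z\omega$ as follows. Let
$\omega_t=\min(t/v^2,1)$ up to the time
$$\tau=\inf\{t\ge v^2:|X_t'|\ge4\delta\}\wedge\delta^2L^2,$$
and let $\omega$ decrease linearly from $1$ to $0$ on $[\tau,\tau+v^2]$. The \emph{passage} ends at time
$\tau+v^2$, when $X'=X$ again. Note that $\omega$ is a nonanticipating functional of $X'$ which does not
depend on $z$. For $|z|\le v/4$, outside a negligible event, $\tau<\delta^2L^2$ and $X$ moves by at most
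$\delta/2$ on each of the two intervals where $\omega<1$. In that case,
\begin{equation}\label{passage}
|X|\vee|X'|\le6\delta\text{ throughout},\qquad|X|\ge\delta\text{ when }\omega<1,\qquad|X_{\tau+v^2}|>2\delta.
\end{equation}

Let $[x]$ be the point of $[-6\delta,6\delta]$ nearest to $x$. For complex $z$, put
$$\Lambda_t(z)=1+b[X_t']+bz\omega_t+a\chi(X_t'+z\omega_t)\sin(\pi X_t'/s).$$
For real $z$ with $|z|\le v$, let $\mathbb Q_z$ be the law of $(X',N)$ over the passage when $N$ has
intensity $\mu\Lambda_t(z)$. Take $z=js$ with $0\le j\le m$, and let $\pm$ be the sign of $(-1)^j$. On
\eqref{passage}, $\Lambda_t(z)=h_\pm(1/2+X_t)$ when $\omega_t=1$, and the two differ by $O(e^{-L^2/2})$
otherwise. So $\mathbb Q_{js}$ is at negligible total variation distance from the law of $(X',N)$ under
$h_\pm$.

As reference law, let $X'$ have the law of $x_0+\sigma W$, and let $N$ be an independent Poisson process of
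rate $\mu$. Denote its expectation by $\E_*$. The density of $\mathbb Q_z$ is
$$\mathcal L(z)=\exp\Big(-\frac z{\sigma^2}\int\dot\omega\,dX'-\frac{z^2}{\sigma^2v^2}\Big)
\times e^{-\mu\int(\Lambda_t(z)-1)dt}\prod_{t\text{ jump of }N}\Lambda_t(z),$$
with the integrals and the product taken over the passage. This is an entire function of $z$.

Let $z$ be complex with $|z|\le v$. The modulus of the first factor is at most $e^{1/\sigma^2}$ times its
value at $\text{Re}\,z$, and this value has expectation $1$. Since $|\chi(X_t'+z\omega_t)|\le e^{1/2}$ and
$a\le v$, we have $\text{Re}\,\Lambda_t\ge1/2$ and $|\text{Im}\,\Lambda_t|\le Cv$. Given $X'$, the modulus
of the rest of $\mathcal L(z)$ therefore has expectation
$$\exp\Big(\mu\int(|\Lambda_t|-\text{Re}\,\Lambda_t)dt\Big)\le\exp(C\mu v^2\delta^2L^2)=e^C.$$
Thus $\E_*|\mathcal L(z)|\le C$ for $|z|\le v$. By Cauchy's formula,
$\E_*|\mathcal L^{(m)}(z)|\le Cm!(2/v)^m$ for $|z|\le v/2$. Writing a finite difference of order $m$ as an
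integral of the $m$-th derivative over $[0,s]^m$, we get
$$\E_*\Big|\sum_{j=0}^m(-1)^j\binom mj\mathcal L(js)\Big|\le Cm!\Big(\frac{2s}v\Big)^m\le C2^{-m}.$$

Now draw $j$ independently of everything else, with probabilities $2^{1-m}\binom mj$, among the even
integers under $h_+$ and among the odd integers under $h_-$. Run the passage with $z=js$. By the last
display, the two laws of $(X',N)$ are within $C4^{-m}$ plus a negligible term in total variation. The
duration of the passage, the order flow during it and the final price are the same functions of $(X',N)$
in both cases. Hence they can be coupled to coincide, with \eqref{passage} holding, outside an event of
probability $O(\mu^{-K-1})$.

\emph{The whole sample.} We start both models from the same $P_0$. With probability $1-4\delta$,
$|Y_0-1/2|>2\delta$. As long as $|Y_t-1/2|>2\delta$, we use the same price path in both models and couple
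the order flows maximally. Since $|h_+-h_-|\le2e^{-2L^2}$ there, the probability that the flows ever differ
during these periods is negligible. Whenever $|Y_t-1/2|$ reaches $2\delta$, we run a coupled passage. The
end of a passage is a stopping time once its independent index $j$ is included in the filtration. So, by
the strong Markov property, each model keeps its law. After a first failure, we let them evolve
independently. At most $1+T/(2v^2)\le C\mu^{K+1/2}L^2$ passages start before time $T$. Hence the two order
flows coincide on $[0,T]$ with probability tending to one.

\subsection{Proof of Corollary \ref{cor}}

Since $\lambda'\ge c_1/4$, we have $\|\lambda_m^{-1}-g\|_\infty\le C\|\lambda_m-\lambda\|_\infty$. By
Lemma \ref{transfer} and the proofs above, this is $O_P(\delta L^7)$ for $\hat\lambda$, and $o_P(\delta)$
for $\tilde\lambda$ in the setting of Theorem \ref{th2}. It remains to study $g(\bar N)-Y_t$, where
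$\bar N=\bar N((t-\Delta,t])$.

With probability tending to one, the price meets no integer on $[t-\Delta,t]$. As $Y_t$ is uniform and
$h'$ is continuous on $[0,1)$,
$$\frac{\bar N-\lambda(Y_t)}\delta=\lambda'(Y_t)\,\frac\sigma{\delta\Delta}\int_{t-\Delta}^t(W_s-W_t)\,ds
+\frac{\bar N-\E[\bar N|P]}\delta+o_P(1).$$
The factor multiplying $\lambda'(Y_t)$ has law $N(0,\sigma^2/3)$ and is independent of $Y_t$. Given $P$,
the second term is $\delta$ times a centered Poisson variable with parameter
$\delta^{-2}(\lambda(Y_t)+o_P(1))$. It is thus asymptotically $N(0,\lambda(Y_t))$, conditionally on $P$.
Finally, $g(\bar N)-Y_t=(\bar N-\lambda(Y_t))/\lambda'(Y_t)+o_P(\delta)$, which gives both claims.

\end{document}
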